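# The Nomadic On-line Asymmetric Traveling Salesman Problem: Tight Bounds for Large Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nomadic on-line traveling salesman problem in spaces where reversing a trip makes it at most $K$ times longer. Ausiello, Bonifaci and Laura placed its competitive ratio between $\sqrt K$ and $1+\sqrt{K+1}$. We prove a lower bound of $\frac{1+\sqrt{1+4K}}{2}$ for deterministic algorithms and show that it is the exact ratio for every $K\ge 12$. For zealous algorithms and $K\ge4$, we show that the best ratio lies between $K/2+1$ and $K/2+2$. For randomized algorithms against an oblivious adversary and $K\ge 2$, it lies between $\sqrt{K/2}$ and $\sqrt{K/2}+4$.

## 1 Introduction

In the on-line traveling salesman problem [3], a server has to visit points that are disclosed while it is moving, and it wants to finish as early as possible. The *homing* version requires a final return to the starting point, while the *nomadic*, or open, version does not. In symmetric spaces the best deterministic competitive ratio of the homing version is 2 [3]. The nomadic version has been more resistant. Its ratio is about 2.04 on the line [8], and for general symmetric spaces the best published upper bound is $1+\sqrt2$ [10,12]. See [6] for a recent account.

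Slopes, winds and currents make travel times depend on direction. Ausiello, Bonifaci and Laura [2] introduced the resulting asymmetric problem, OL-ATSP, and solved its homing version. For the nomadic version they showed that the ratio grows with the *maximum asymmetry* $K$, the largest factor between a distance and its reverse. They proved a lower bound of $\sqrt K$, and an upper bound of $1+\sqrt{K+1}$ with the algorithm RETURN HOME. For *zealous* algorithms, which may not wait, their bounds differ by a factor of about two. Algorithms for OL-ATSP have since been evaluated experimentally [7], but we know of no published improvement of these bounds.

Here we determine how far they can be improved. Table 1 lists the results. The main one is the exact deterministic ratio for every $K\ge12$.

| Nomadic OL-ATSP | Lower bound [2] | Upper bound [2] | New lower bound | New upper bound |
|---|---|---|---|---|
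| Deterministic | $\sqrt K$ | $1+\sqrt{K+1}$ | $\frac{1+\sqrt{1+4K}}2$ | $\frac{1+\sqrt{1+4K}}2$ for $K\ge12$ |
| Zealous | $(K+1)/2$ | $K+2$ | $K/2+1$ | $K/2+2$ for $K\ge4$ |
| Randomized | – | $1+\sqrt{K+1}$ | $\sqrt{K/2}$ | $\sqrt{K/2}+4$ for $K\ge2$ |

**Table 1.** Competitive ratios over all spaces of maximum asymmetry at most $K$. The lower bounds hold for every $K\ge1$.

Our lower bounds extend the sloped segment of [2] to the uphill side of the origin, and they keep the opening move of that paper's adversary. Most of the work goes into showing that no other space or request sequence is worse. RETURN HOME uses the bound on asymmetry only for trips to the origin, whereas we also use it between requests. The off-line server has little time left after a request that is released late, so the remainder of its route is short enough to be traveled backwards.

Several ingredients come from the symmetric case. Waiting in proportion to an off-line cost goes back to SMARTSTART [1]. Our test for returning to the origin is that of the algorithm LAZY [4,5]. Random waiting was used on the line in [11]. As in [2], the algorithms compute optimal routes, and we place no limit on their running time.

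Section 2 fixes the model. Section 3 treats deterministic algorithms, first in general and then under the zealous restriction. Section 4 treats randomized algorithms, and Section 5 lists what remains open.

## 2 The model

We use the spaces of [2]. A space is a set $M$ with an origin $O$ and a distance $d$ that satisfies the triangle inequality and vanishes exactly on pairs of equal points. Any $x,y\in M$ are joined by a *shortest path*, that is, a map $\pi:[0,1]\to M$ from $x$ to $y$ with $d(\pi(a),\pi(b))=(b-a)d(x,y)$ for $a\le b$. For $K\ge 1$, let $\mathcal M_K$ be the class of spaces in which
$$d(x,y)\le K\,d(y,x)\qquad\text{for all }x,y.$$

A server starts at $O$ at time 0. It may follow any route $p$ with $d(p(s),p(t))\le t-s$ for $s\le t$. From now on $p(t)$ denotes the position of the on-line server.

An input is a finite set of requests $r=(t_r,x_r)$. Request $r$ is served by a visit to $x_r$ at time $t_r$ or later. Inside distances we write $r$ for $x_r$, and we disregard the trivial request $(0,O)$. The cost of a route is the time at which all requests have been served.

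An on-line algorithm knows $M$ and $K$. It learns of $r$ at time $t_r$, before taking any decision due at that time. It is *$\rho$-competitive* if its cost $Z^{\rm OL}$ and the off-line optimum $Z^*$ satisfy $Z^{\rm OL}\le\rho Z^*$ on every input. For a randomized algorithm we require $\mathbb E[Z^{\rm OL}]\le\rho Z^*$ on every input fixed in advance.

Let $Z(t)$ be the optimal cost for the requests released up to time $t$. For each such set of requests fix an optimal route $P_t:[0,Z(t)]\to M$, together with the order in which it serves them. Abbreviate $Z_r=Z(t_r)$ and $P_r=P_{t_r}$. The function $Z(t)$ is nondecreasing. If $P_t$ serves $r_1,\dots,r_k$ in this order, then
$$t_{r_1}+d(r_1,r_2)+\dots+d(r_{k-1},r_k)\le Z(t).\tag{1}$$
In particular $t_r\le Z_r$.

To *climb* from $x$ to $y$ is to traverse a shortest path from $y$ to $x$ backwards, at a uniform rate, in total time $K\,d(y,x)$. This is a legal route in every space of $\mathcal M_K$. After climbing for time $\theta$, the server is at a point $q$ with $d(q,x)=\theta/K$. A climb may be slower than a shortest path from $x$ to $y$, but it is cheap to undo.

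## 3 Deterministic algorithms

Throughout this section let
$$c=\frac{1+\sqrt{1+4K}}2,\qquad \beta=c-1,\qquad\text{so that}\qquad K=\beta c=\beta^2+\beta .$$

The *sloped line* $L_K$ is $\mathbb R$ with origin 0 and $d(x,y)=\max\{y-x,\;K(x-y)\}$. It belongs to $\mathcal M_K$.

**Lemma 1.** *Suppose that a deterministic algorithm on $L_K$, given only the request $(0,1)$, serves it at time $t$. Then its competitive ratio is at least*
$$R(t)=1+\frac{K+t}{1+t+t/K}.$$

*Proof.* Let $y=1+t/K$, and add the requests $(t,-t/K)$ and $(t+y,1)$. The off-line server reaches $-t/K$ at time $t$ and then reaches 1 at time $t+y$. Hence $Z^*\le t+y$.

The on-line server is at 1 at time $t$. If it serves the second request before the third, it does so no earlier than $t+Ky$ and then needs time $y$ to come back. Otherwise it serves the third request no earlier than $t+y$ and then needs time $Ky$. In both cases $Z^{\rm OL}\ge t+y+Ky$. The ratio is therefore at least $1+Ky/(t+y)=R(t)$. □

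**Theorem 1.** *For every $K\ge1$, every deterministic on-line algorithm for nomadic OL-ATSP on $L_K$ has competitive ratio at least $\frac{1+\sqrt{1+4K}}2$.*

*Proof.* Let $t$ be as in Lemma 1. If $t\ge c$, the single request already gives ratio at least $c$. Otherwise $R(t)\ge R(c)$, because $R$ is decreasing. Since $K+c=c^2$ and $1+c+c/K=c^2/\beta$, we have $R(c)=1+\beta=c$. □

We now match this bound on all of $\mathcal M_K$. Assume $K\ge12$, so that $\beta\ge3$ and $c\ge4$.

Let $P$ be the current optimal route and $Z$ its cost. A server that is at $P(s)$ at time $\beta Z+s$ can start a *ride*: it follows $P$ with delay $\beta Z$ and reaches its end at time $cZ$. The ride is *valid* if the on-line server has already served every request that $P$ serves before time $s$. When a valid ride is completed, all requests known at its start have been served. It thus suffices to complete a valid ride along the final optimal route.

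When it is too late to board the new route at the origin, the server must board it elsewhere. There are two obstacles. A shortest path to the boarding point may first lead much farther from the origin, and a later request may change the order in which the optimal route serves earlier ones. Climbing deals with the first obstacle, and the choice of the point $m$ below deals with the second.

**Algorithm RETURN OR CLIMB**

The server stays at $O$ until the first release. At every release time $t$ it applies the *home test*
$$t+d(p(t),O)\le\beta Z(t).$$
If the test succeeds, the server drops its plan, takes a shortest path to $O$, waits until time $\beta Z(t)$, and starts a ride with $s=0$.

Each ride opens a *phase*, which lasts until the next successful test or the start of the next ride. Within a phase, choose the unit of time and distance so that the route of the opening ride has cost 1. That ride then ends at time $c$, at a request $e$. Put $W=1.6\,c$. A point $x$ is *far* if $d(e,x)>W$. A request is *pending* if it was released during the phase and its test failed. For such a request $r$ put
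$$y_r=d(r,e),\qquad \delta_r=|t_r-c|,\qquad \varepsilon_r=\beta(t_r+y_r)-Ky_r-2\delta_r .$$
While the phase lasts, the server acts as follows.

1. It completes the ride and waits at $e$.
2. Let $u$ be the first time in $[c,W]$, if there is one, at which a far request is pending. Let $g$ be the far pending request that comes first in $P_u$. Call a point $m$ a *candidate* if it is far and $d(m,g)\le0.7c$, and put $\lambda(m)=Kd(m,e)+d(m,g)$. The server chooses a candidate $m$ such that
$$\lambda(m)\le\lambda(g)\qquad\text{and}\qquad\lambda(m)\le\lambda(m')+\varepsilon_g\ \text{ for all candidates }m'.$$
At time $u$ it starts climbing from $e$ to $m$.
3. At time $W$, if nothing is pending, it stays at $e$. Otherwise it follows the route given by Lemma 3 below, which leads to a new ride.

The request $g$ is itself a candidate, and $u=\max\{c,t_g\}$. Lemma 2 shows that $\varepsilon_g>0$, using only the movements made up to time $u$. Hence $m$ exists.

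**Theorem 2.** *For every $K\ge12$, RETURN OR CLIMB is $\frac{1+\sqrt{1+4K}}2$-competitive for nomadic OL-ATSP on every space in $\mathcal M_K$.*

To prove this we examine a phase whose opening ride is valid. We have $d(e,O)\le Kd(O,e)\le K$. The climb of step 2 takes time $Kd(m,e)\ge d(e,m)>W$, so it cannot be completed before time $c+W$. Therefore
$$d(p(t),e)\le (t-c)/K\tag{2}$$
for $c\le t\le W$, and also later for as long as the server waits at $e$ or continues that climb.

Call the server *safe* at time $t$ if $d(p(t),O)\le(\beta-1)t$. A release at such a time passes the home test, since $t\le Z(t)$. We will use the inequality
$$K+(t-c)/K\le(\beta-1)t\qquad\text{for all }t\ge W.\tag{3}$$
At $t=W$ it reads $\beta+0.6/K\le1.6(\beta-1)$, which holds for $\beta\ge3$. Beyond $W$ its right side grows faster than its left side. Thus, from time $W$ on, a server satisfying (2) is safe.

**Lemma 2.** *Let $r$ be pending, with $t_r\le W$. Then $0.9c<t_r\le Z_r<W$, and*
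$$Ky+2\delta_r<\beta(t_r+y)\qquad\text{whenever }0\le y\le Z_r-t_r.\tag{4}$$
*If $r$ is far, then $\varepsilon_r>0$, and $r$ precedes $e$ in $P_t$ for every time $t\in[t_r,W]$ of the phase.*

*Proof.* The failure of the test means that $\beta Z_r<t_r+d(p(t_r),O)$.

If $t_r\le c$, the server is on its ride. Then $d(O,p(t_r))\le1-\delta_r$, and so $d(p(t_r),O)\le K(1-\delta_r)$. Substituting $t_r=c-\delta_r$ gives
$$\beta(Z_r-t_r)<c-(\beta^2+1)\delta_r .$$
The left side is nonnegative, so $\delta_r<c/10$. Also $Z_r<c+c/\beta<W$.

If $t_r>c$, then (2) gives $d(p(t_r),O)\le K+\delta_r/K$. Substituting $t_r=c+\delta_r$ gives
$$\beta(Z_r-t_r)<c-(\beta-1-1/K)\delta_r .$$
Also $\beta Z_r<W+K+(W-c)/K\le\beta W$, by (3).

In both displays the coefficient of $\delta_r$ in parentheses is at least $5/3$. Multiplying by $\beta$ and using $c\le t_r+\delta_r$, we obtain
$$\beta^2(Z_r-t_r)<\beta t_r-\tfrac23\beta\delta_r\le\beta t_r-2\delta_r .$$
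Since $K=\beta^2+\beta$, this proves (4).

Finally, let $r$ be far. For the times $t$ in question, the bound just proved for the latest pending request gives $Z(t)<W<d(e,r)$. So $e$ cannot precede $r$ in $P_t$. In particular $y_r\le Z_r-t_r$ by (1), and (4) gives $\varepsilon_r>0$. □

**Lemma 3.** *Suppose that the phase is still in progress at time $W$ and that some request is pending. Then the server can continue from time $W$ so as to start a valid ride along $P_W$, and be safe up to and including the moment that ride starts.*

*Proof.* Write $P=P_W$ and $Z=Z(W)$. Let $f$ be the first pending request in $P$, and let $s\ge t_f$ be the time at which $P$ serves it. The opening ride has been completed, so all released requests that are not pending have been served. A ride from $P(s')$ is therefore valid for every $s'\le s$. By Lemma 2,
$$0.9c<s\le Z<W,\qquad\text{and}\qquad Z-t_r<0.7c\ \text{ for every pending }r.\tag{5}$$

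*Case 1: $f$ is not far.* The server takes a shortest path back to $e$. By (2), it arrives by time $W+0.6c/K<2c$. It satisfies (2), and so is safe, on the way and while waiting there.

If $P$ serves $e$ before $f$, say at time $s'$, the server starts the ride from $e$ at time $\beta Z+s'>2c$.

Otherwise $s+y_f\le Z$. The server then takes a shortest path from $e$ to $f$, timed to arrive at $\beta Z+s$. This is possible because the departure time is at least $cs-W>2c$. Suppose that a length $\ell$ of this path remains, so that $\ell\le d(e,f)\le\min\{W,Ky_f\}$. At that moment the time is at least $cs+\beta y_f-\ell$, and the distance to $O$ is at most $\ell+y_f+K$. The server is therefore safe provided that
$$K+\beta\ell-(\beta^2-\beta-1)y_f\le(\beta^2-1)s .$$
For $\beta\ge3$ we have $\beta^2-\beta-1\ge0.4K$. Hence the left side is at most
$$K+(\beta-0.4)\ell\le(2.6\beta-0.64)\,c\le0.9(\beta^2-1)\,c,$$
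where the last step again uses $\beta\ge3$. By (5), this suffices.

*Case 2: $f$ is far.* Then step 2 has been executed. The server completes its climb to $m$ and takes a shortest path to $g$, where it arrives at time $u+\lambda(m)$. Recall that $\lambda(m)\le\lambda(g)=Ky_g$. We show that the server can go on to reach $f$ by time $\beta Z+s$. It then waits there for the ride.

Suppose first that $t_f>u$ and that $P_f$ serves $f$ before $g$. By Lemma 2 its order is $f,g,e$, so $y:=d(f,g)+y_g\le Z_f-t_f$. The server climbs from $g$ to $f$. By (4), it arrives no later than
$$u+Ky\le t_f+\beta(t_f+y)\le s+\beta Z .$$

In the remaining situations, either $f=g$, or one of $P_u$ and $P_f$ serves $g$ before $f$ while $P$ serves $f$ before $g$. Put $a=d(g,f)$ and $b=d(f,g)$. Both requests precede $e$ in these routes, so (1) gives
$$t_g+a+y_f\le Z,\qquad t_f+b+y_g\le Z.\tag{6}$$
In particular $b<0.7c$, so $f$ is a candidate. The two conditions on $m$, together with $\varepsilon_f>0$, yield
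$$\lambda(m)\le Ky_g=\beta(t_g+y_g)-2\delta_g-\varepsilon_g,$$
$$\lambda(m)\le Ky_f+b+\varepsilon_g\le\beta(t_f+y_f)-2\delta_f+b+\varepsilon_g .$$
We add these inequalities, add $2a$ to both sides, and use $2a+b\le\beta(a+b)$ and (6). This gives
$$\lambda(m)+a\le\beta Z-\delta_g-\delta_f .$$
The server takes a shortest path from $g$ to $f$. Since $u\le c+\delta_g$, it arrives by time $\beta Z+c-\delta_f\le\beta Z+t_f\le\beta Z+s$.

It remains to check safety in Case 2. During the climb to $m$ it follows from (2) and (3). After that climb the time exceeds $c+W=2.6c$. Between $m$ and $g$ the server's distance to $e$ is at most $d(m,g)+y_g$. From $g$ on it is at most $d(f,g)+y_g$ in the first situation and at most $a+y_f$ in the others. By (5), the relevant quantities are all at most $1.4c$. The distance to $O$ is thus at most $(\beta+1.4)c\le(\beta-1)\cdot2.6c$. □

*Proof of Theorem 2.* Rides with $s=0$ are valid, so by Lemma 3 and induction every ride is valid.

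The first release passes the home test. So does every release between a successful test and the start of the ensuing ride, because $Z(t)$ is nondecreasing. Within a phase the server is safe from time $W$ on. A test can therefore fail only within a phase, at a time at most $W$.

Now consider the last release. If its test succeeds, the server rides along the final optimal route from $O$. If its test fails, the final optimal route is $P_W$, and the server boards it by Lemma 3. In both cases a valid ride ends at time $cZ^*$. □

### 3.1 Zealous algorithms

A deterministic algorithm is *zealous* [2,9] if its server keeps full speed while any request is unserved, and turns only at a release, at the origin, or at a request it has just served. We show that the lower bound $(K+1)/2$ of [2] has the correct leading term, and we locate the best ratio within an interval of length one.

**Theorem 3.** *For every $K\ge1$, every zealous algorithm for nomadic OL-ATSP on $L_K$ has competitive ratio at least $1+\frac{K(K+1)}{2K+1}>\frac K2+1$.*

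*Proof.* A zealous server that serves the lone request $(0,1)$ does so at time 1. By Lemma 1 the ratio is at least $R(1)$. □

Call a release time $t$ *early* if $(K+1)t\le(K/2+1)Z(t)$, and *late* otherwise.

**Algorithm FIRST IN LINE**

At an early release, the origin becomes the server's destination. A late release never changes the current destination. Whenever the server has no destination and some request is unserved, it selects as its *target* the unserved request that comes first in the current optimal route. It always travels to its destination along a shortest path at full speed.

**Theorem 4.** *For every $K\ge4$, FIRST IN LINE is zealous and $(K/2+2)$-competitive for nomadic OL-ATSP on every space in $\mathcal M_K$.*

*Proof.* The algorithm is zealous by construction. If $t_r$ is late, then
$$K(Z_r-t_r)\le t_r+(K/2-1)Z^*.\tag{7}$$

A *leg* is a trip to a target $z$ from a point $x$, which is either the origin or the previous target. We claim that every leg satisfies
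$$d(x,z)\le t_z+(K/2-1)Z^*.\tag{8}$$
If $x=O$, or if some $P_t$ serves $x$ before $z$, then $d(x,z)\le Z^*$, and (8) follows from $K\ge4$. Otherwise $z$ was released after $x$ was selected. The time $t_z$ was late, since the server was not sent home. Moreover $P_z$ serves $z$ before $x$. Hence $d(x,z)\le Kd(z,x)\le K(Z_z-t_z)$, and (7) proves the claim.

Let $t\le Z^*$ be the last release time. Targets selected from then on follow the order of the final optimal route. Once the server reaches such a target $f$, it therefore needs at most $Z^*-\max\{t_f,d(O,f)\}$ further time.

Suppose that, after the decisions at time $t$, the server is heading home because of an early release at time $t'$. It arrives by time $t'+Kt'\le(K/2+1)Z^*$ and finishes within a further $Z^*$.

Otherwise, unless it has already finished, it is on a leg from $x$ to $z$ begun at some time $u\le t$. If $z$ is the last target, (8) gives $Z^{\rm OL}\le(K/2+1)Z^*$. If not, let $f$ be the next target. Since $u\le Z^*$,
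$$Z^{\rm OL}\le2Z^*+d(x,z)+d(z,f)-t_f .$$

If some optimal route $P_{t'}$ serves $z$ before $f$, then $d(z,f)\le Z^*-t_z$, and (8) gives the desired bound.

If none does, then $f$ was released after time $u$, during the leg. So $t_f$ is late, and $P_f$ serves $f$ before $z$. When $x$ is the origin or precedes $z$ in $P_f$, we have $d(x,z)\le Z^*$ and $d(z,f)\le K(Z_f-t_f)$. When the order is $f,z,x$, we have $d(x,z)+d(z,f)\le K(Z_f-t_f)$ by (1). Either way, (7) gives $Z^{\rm OL}\le(K/2+2)Z^*$. □

## 4 Randomized algorithms

In this section we show that, as $K$ grows, randomization improves the competitive ratio by a factor tending to exactly $\sqrt2$. Put $\gamma=\sqrt{K/2}$.

**Theorem 5.** *For every $K\ge1$, every randomized on-line algorithm for nomadic OL-ATSP on $L_K$ has competitive ratio at least $\sqrt{K/2}$.*

*Proof.* Let the algorithm be $\rho$-competitive. We may assume $1\le\rho<K+1$. Let $S\ge1$ be the random time at which it serves the lone request $(0,1)$, so that $\mathbb E[S]\le\rho$.

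For a fixed $t\ge0$, add the request $(t,-t/K)$. Then $Z^*\le1+t+t/K$, and the behavior of the algorithm up to time $t$ is unchanged. Its cost is always at least $t$. When $S\le t$, its cost is at least $S+d(1,-t/K)\ge1+K+t$. Hence
$$(K+1)\Pr[S\le t]\le\rho+\mu t,\qquad\text{where }\mu=\rho(1+1/K)-1>0 .$$
Integrating over $t$, we get
$$\rho\ge\mathbb E[S]\ge\int_0^\infty\max\Big\{0,\,1-\frac{\rho+\mu t}{K+1}\Big\}\,dt=\frac{(K+1-\rho)^2}{2\mu(K+1)}\ge\frac{K+1-2\rho}{2\mu}.$$
Thus $2\rho(\mu+1)\ge K+1$, which is the same as $2\rho^2\ge K$. □

The matching algorithm delays each trip by a random amount, proportional to the increase that the trip may cause in the cost of going home. Let $\theta_1<\dots<\theta_n$ be the distinct release times, and put $\theta_{n+1}=\infty$. Define
$$D_i=\max\{d(r,O)/K:\ t_r\le\theta_i\},$$
and note that $D_i\le Z(\theta_i)$.

**Algorithm RANDOM START**

The server rests at a *base* $e$, initially $O$, and stores a number $H$, initially 0. It moves only in *runs* and *trips home*, neither of which is ever interrupted. A request is *new* if no run has begun since its release. Whenever the server is at rest and there are new requests, it proceeds as follows, where $\theta_i$ is the latest release time.

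1. If the base is a request and $P_{\theta_i}$ serves some new request before it, the server takes a shortest path home, sets $e=O$, and starts over.
2. Otherwise, at the current time $v$, it draws a fresh uniform $U\in[0,1]$ and waits until time
$$\max\{v,\theta_i+D_i\}+2\gamma(D_i-H)U .$$
If another release occurs by then, it starts over at that release.
3. When the wait is completed, it sets $H=D_i$ and makes a run. The run follows $P_{\theta_i}$ to its end, starting from the moment at which that route serves $e$, or from its beginning if the base is the origin. The last request of the route becomes the base.

A run lasts at most $Z^*$ and serves all requests that were new when it began.

**Theorem 6.** *For every $K\ge1$, RANDOM START is $(\gamma+3+1/\gamma)$-competitive for nomadic OL-ATSP on every space in $\mathcal M_K$. For $K\ge2$ this ratio is at most $\sqrt{K/2}+4$.*

*Proof.* Fix the input. In each interval $[\theta_i,\theta_{i+1})$ at most one number is drawn and at most one run begins. If a run begins there, call it run $i$. Let $s_i$ be its starting time and $\ell_i$ the amount by which it increases $H$. Put
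$$w=Z^*-D_n+2Z^*/K,\qquad X=\sum_{\text{runs }i:\ s_i-D_i\le w}\ell_i .$$
The number $w\ge0$ depends only on the input.

We first bound $\mathbb E[X]$. Condition on the history preceding a draw in the $i$th interval. This fixes $\ell=D_i-H$. If $\ell>0$, the planned starting time is uniform on an interval of length $2\gamma\ell$. The draw contributes $\ell$ to $X$ only if this time, minus $D_i$, falls in $I_i=[\theta_i,\theta_{i+1})\cap[0,w]$, and otherwise it contributes nothing. Its expected contribution is therefore at most $|I_i|/(2\gamma)$. The sets $I_i$ are disjoint, so
$$\mathbb E[X]\le w/(2\gamma).$$

Next we show that every trip home lasts at most $KX$. Suppose that the trip follows run $j$, so that it lasts $d(e,O)\le KD_j$. It is caused by a request $z$ with $t_z>s_j$ and $d(z,e)\le Z^*$. Let $q$ be a request with $d(q,O)=KD_n$. According to the order of $q$ and $z$ in the final optimal route, we have $d(q,z)\le Z^*$ or $d(q,z)\le K(Z^*-t_z)$. Hence
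$$KD_n\le d(q,z)+d(z,e)+d(e,O)\le K(Z^*-t_z)+2Z^*+KD_j .$$
It follows that $s_j-D_j\le t_z-D_j\le w$. Every earlier run $i$ satisfies $s_i-D_i\le\theta_j\le s_j-D_j\le w$. So all runs up to $j$ are counted in $X$. Their increments sum to $D_j$, which gives $D_j\le X$, as claimed.

After time $\theta_n\le Z^*$, the server completes at most one run and one trip home before its last draw. For that draw, $\max\{v,\theta_n+D_n\}\le2Z^*+KX$. The random part of the last wait has expectation at most $\gamma D_n$, and the last run takes at most $Z^*$. Since $K=2\gamma^2$,
$$\mathbb E[Z^{\rm OL}]\le3Z^*+\gamma w+\gamma D_n=(\gamma+3+1/\gamma)Z^* .\qquad\square$$

## 5 Conclusions

For $K\ge12$ the deterministic competitive ratio of nomadic OL-ATSP on $\mathcal M_K$ is the positive root of $c^2-c=K$, and three requests on a sloped line already realize the worst case. The zealous ratio is $K/2+O(1)$, and the randomized ratio is $\sqrt{K/2}+O(1)$.

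We have not determined the deterministic ratio for $K<12$. Some restriction on $K$ in Theorem 2 is necessary. Indeed, $\mathcal M_K$ contains the symmetric line, whose ratio exceeds 2 [8,12], whereas $c\le2$ for $K\le2$. The value from which our formula is exact thus lies between 2 and 12, and it would be interesting to find it. The additive constants in the zealous and randomized bounds also remain open.
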